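\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\acc}{\operatorname{Acc}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\hit}{\operatorname{Hit}}
\newcommand{\mass}{\operatorname{Mass}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\good}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qi}{q_{\mathrm{in}}}
\newcommand{\qo}{q_{\mathrm{out}}}

\title{Measuring Re-identification Risk Against Coalitions of Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carey et al.\ derived an optimal re-identification attack on the Topics API for two colluding sites, one anonymous record, and independent weeks. We extend their theorem to an attacker who holds the shuffled tables of any fixed number $k$ of sites and matches all users jointly. Our guarantees are multiplicative, so they remain informative when the risk tends to zero. For independent weeks and tables of $n$ rows, we give a polynomial-time attack that is optimal up to a factor $1+n^{-c}$, provided that two records of a user share $\Omega(\log n)$ bits and the instance is bounded away from the matching threshold. For $k=2$ this is the weighted Hamming attack. For $k\ge3$ we also require that a polynomially small fraction of each table be unshared, or that the instance not be too far below the threshold. If a constant fraction is unshared, a variant of the attack is optimal up to a constant factor under arbitrary dependence between weeks.
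\end{abstract}

\section{Introduction}
Interest-based advertising gives each website a noisy summary of each visitor. Sites that pool these summaries can try to work out which ones describe the same person. The usual way to measure this risk is to simulate an attack and report its accuracy. That number is reassuring only if no other attack does much better.

Carey et al.~\cite{carey} provide such a guarantee for the Topics API. Their Theorem~1 identifies the best attack as a nearest-neighbor rule in an asymmetric weighted Hamming distance. It assumes that two sites collude, that the attacker sees a single record of the second site, and that interests are independent from week to week. A real coalition holds entire tables, possibly from many sites. Its best strategy depends on a posterior distribution over multiway matchings, and every record can affect every guess. In this work we show that a simple rule still does almost as well.

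\paragraph{Assessing small risks}
The theory of database alignment locates the threshold at which matching becomes possible, most recently for any fixed number of tables~\cite{wanghu}. A privacy mechanism is meant to operate below that threshold: the accuracies reported in~\cite{carey} for the Topics API are under $3\%$. A threshold theorem does not distinguish between attacks in this regime, since even random guessing is within $o(1)$ of the optimum. We therefore bound the \emph{ratio} of the optimal accuracy to the accuracy of an explicit attack.

\paragraph{Applications}
Our attack scores each tuple of records, one from each site, using only the records in that tuple. It then adds up the scores of all tuples that support a proposed link. The resulting matrix $\G$ also measures the risk. It plays the role for coalitions that the representation matrix $\mathbf P$ plays in the bound $\frac1n\|\mathbf P\|_{\infty,1}$ of~\cite{carey}.

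\subsection{Main contributions}
Our main result is Theorem~\ref{thm:main}, which gives the precise hypotheses for the following statements.
\begin{itemize}
\item For two sites and independent weeks, the weighted Hamming attack is optimal up to a factor $1+n^{-c}$ among all attackers in the matching setting.
\item For $k\ge3$ sites, our attack has the same guarantee if an $n^{-c}$ fraction of each table is unshared. When all rows are shared, the guarantee holds above the threshold and on an interval below it.
\item In these cases, the optimal accuracy below the threshold is $\frac1n\E\|\G\|_{\infty,1}$, up to the same factor.
\item With arbitrary dependence between weeks and a constant fraction of unshared rows, a randomized variant is optimal up to a constant factor. The constant does not depend on the prior or on the numbers of users, weeks and topics.
\end{itemize}

\section{Related Work}
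\paragraph{Re-identification in the Topics API}
Jha et al.~\cite{jha}, Beugin and McDaniel~\cite{beugin} and Dick et al.~\cite{dick} evaluate particular attacks on real or synthetic traces. Alvim et al.~\cite{alvim} analyze the leakage of the API through quantitative information flow.

\paragraph{Database alignment}
For two tables, Cullina et al.~\cite{cullina} study exact recovery, and Shirani et al.~\cite{shirani} show that mutual information governs almost exact recovery. In a Gaussian model, Wee et al.~\cite{wee} prove an all-or-nothing transition for two views and show that additional views help. The closest work to ours is by Wang and Hu~\cite{wanghu}. They determine the threshold for several views in terms of shared information, and identify which pairs of views can be matched. The location of the threshold in Theorem~\ref{thm:main} is theirs. Our contribution is the multiplicative guarantee below it, which to our knowledge was not known.

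\paragraph{Separate and joint decisions}
For two tables, comparing record-by-record rules with joint rules is a compound decision problem. Greenshtein and Ritov~\cite{gr}, Han and Niles-Weed~\cite{hnw}, and Liang and Han~\cite{lh} bound the difference between the two risks, mainly for squared loss.

\paragraph{Techniques}
Classifying a tuple of records by the partition of its owners is the approach of Sadinle and Fienberg~\cite{sf} to record linkage. Our proof removes users one at a time and telescopes an entropy, an idea from Radhakrishnan's proof of Br\'egman's theorem~\cite{rad} and from area theorems in coding~\cite{mmu}. The change of measure in the Appendix is in the spirit of strong converse exponents~\cite{dk}. Our proofs do not rely on the results of these papers.

\section{Model}
We fix the number $k\ge2$ of sites. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

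\paragraph{Representations}
A user who visits all sites produces records $X=(X_1,\dots,X_k)$ with law $P$ on $\mathcal O^k$, where $\mathcal O$ is finite. We assume that $P$ has full support and is invariant under permutations of the sites. For $B\subseteq[k]$, the law of $X_B=(X_j)_{j\in B}$ is $P_B$.

Each site has a table of $n$ rows. Of these, $m\ge n/2$ come from \emph{common} users, whose records are independent samples from $P$. The remaining $u=n-m$ rows of table $j$ come from visitors of that site alone, and are independent samples from $P_j$. We call $\gamma=u/n$ the unshared fraction. The tables are shuffled uniformly and independently.

\paragraph{Attack Model}
The attacker knows the model and sees all $k$ tables, with no links between them. An attack $\varphi$ assigns a row of table~1 to each row of table~2. It may be randomized, and the assignment need not be injective.

\paragraph{Success Metrics}
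The accuracy $\acc(\varphi)$ is the expected fraction of common users whose row in table~2 is assigned their own row in table~1. The risk is $\acc^*=\max_\varphi\acc(\varphi)$, with no limit on computation. For $k=2$ and $\gamma=0$, this is the matching accuracy of~\cite{carey} with partial information, averaged over the data.

\section{Matching model accuracy bounds}\label{sec:bounds}
In this section we bound the risk for a general law $P$. A \emph{tuple} $y\in[n]^k$ selects one row from each table. For a function $f$ on $\mathcal O^k$, we write $f(y)$ for its value on the selected records. The \emph{owner partition} of $y$ groups together the sites whose selected rows belong to the same person. The tuple is \emph{genuine} if this partition has a single block.

Given the shuffles, at most $n^{|\pi|}$ tuples have owner partition $\pi$, and the records of each have law $\prod_{B\in\pi}P_B$. So for $f\ge0$,
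\begin{equation}\label{eq:count}
\E\sum_y f(y)\le\sum_{x\in\mathcal O^k}f(x)Q_n(x),
\qquad Q_n(x):=\sum_\pi\prod_{B\in\pi}nP_B(x_B),
\end{equation}
where $\pi$ ranges over the partitions of $[k]$. We define the score and the score matrix by
\begin{equation}\label{eq:score}
g(x)=\frac{nP(x)}{Q_n(x)},\qquad
\G[a,b]=\sum_{y:\ y_1=a,\ y_2=b}g(y).
\end{equation}
The \emph{coalition attack} $\varphi_G$ assigns to row $b$ a row $a$ that maximizes $\G[a,b]$. We write $\|\G\|_{\infty,1}=\sum_b\max_a\G[a,b]$.

Our error terms involve the quantities
\[
L_B(x)=\frac{nP_B(x_B)}{\prod_{j\in B}nP_j(x_j)},\qquad
\lambda_B=\min(1,L_B),
\]
\begin{equation}\label{eq:sigma}
\sigma=\frac1n+\sum_{|B|\ge2}\E\int_\gamma^1\log\bigl(1+\lambda_B(X)\,t^{1-|B|}\bigr)\,dt .
\end{equation}
Let $\good=\{x:L_B(x)\le1\text{ for all }B\}$ and $\beta=1-P(\good)$. Since $\gamma\le1/2$, a union bound gives $\beta\le 2\sigma/\log2\le3\sigma$.

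We first compare scores with true posterior probabilities in a family of smaller problems. For $0\le i\le m$, the \emph{reduced instance} $\mathcal I_i$ has $i$ common users with law $P'=P(\cdot\mid\good)$. It also has $u$ unshared rows with law $P_j$ in each table $j$. Its tables have $n_i=u+i$ rows. For $i\ge1$, let $\mu_i(y)$ be the probability that $y$ is genuine given these tables, and put
\[
\nu_i(y)=\frac{iP'(y)}{Q_{n_i}(y)},\qquad
h_i=\frac1i\,\E\sum_y\Bigl(\sqrt{\mu_i(y)}-\sqrt{\nu_i(y)}\Bigr)^2 .
\]
Since $P'_B\le P_B/(1-\beta)$, inequality \eqref{eq:count} holds in $\mathcal I_i$ with $(1-\beta)^{-k}Q_{n_i}$ in place of $Q_n$.

\begin{lemma}\label{lem:entropy}
If $\beta\le1/2$, then $\sum_{i=1}^m h_i\le Cn\sigma$.
\end{lemma}
\begin{proof}
Let $\Lambda=P'/\prod_jP_j$. In $\mathcal I_i$, define
\[
Z_i=\sum_M\prod_{y\in M}\Lambda(y),
\]
where $M$ ranges over the $K_i=(n_i!/u!)^k/i!$ sets of $i$ tuples that share no rows. The set of genuine tuples is uniform among these sets. Thus $Z_i/K_i$ is the likelihood ratio of $\mathcal I_i$ to the model in which all rows are independent with laws $P_j$. Relative entropy is nonnegative, so $\E\log Z_m\ge\log K_m$.

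Let $Y$ be a uniformly chosen genuine tuple of $\mathcal I_i$. Deleting its rows leaves tables distributed as $\mathcal I_{i-1}$. By Bayes' rule, $\mu_i(Y)=\Lambda(Y)Z_{i-1}/Z_i$, where $Z_{i-1}$ is computed on those tables. Since $K_i/K_{i-1}=n_i^k/i$ and $Z_0=K_0=1$, telescoping gives
\[
\sum_{i=1}^m\E\log\frac{\mu_i(Y)}{i\Lambda(Y)/n_i^k}=\log K_m-\E\log Z_m\le0 .
\]
On $\good$ we have
\[
\frac{i\Lambda/n_i^k}{\nu_i}
=\sum_\pi\prod_{B\in\pi}L_B\Bigl(\frac{n_i}n\Bigr)^{1-|B|}
\le\prod_{|B|\ge2}\Bigl(1+\lambda_B\Bigl(\frac{n_i}n\Bigr)^{1-|B|}\Bigr).
\]
The integrand in \eqref{eq:sigma} decreases in $t$, and $P'\le2P$. Therefore
\begin{equation}\label{eq:kl}
\sum_{i=1}^m\E\log\frac{\mu_i(Y)}{\nu_i(Y)}\le2n\sigma .
\end{equation}
The $i$th term on the left equals $\frac1i\E\sum_y\mu_i(y)\log(\mu_i(y)/\nu_i(y))$. From $\log z\ge1-1/z$ we get
\[
\mu\log(\mu/\nu)\ge2\mu-2\sqrt{\mu\nu}=(\sqrt\mu-\sqrt\nu)^2+\mu-\nu .
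\]
Moreover $\sum_y\mu_i(y)=i$, and $\E\sum_y\nu_i(y)\le i(1-\beta)^{-k}$ by \eqref{eq:count}. So the $i$th term of \eqref{eq:kl} is at least $h_i-C\beta$. The lemma follows because $\beta\le3\sigma$.
\end{proof}

We now return to the original tables. A \emph{selection} is a function $F:[n]^k\to[0,1]$ that may depend on all the tables and on independent randomness. Define
\[
\hit(F)=\frac1m\E\sum_{y\text{ genuine}}F(y),\qquad
\mass(F)=\frac1n\E\sum_yg(y)F(y).
\]
Both lie in $[0,1]$. The next lemma says that the scores predict the number of genuine tuples in any selection, however it was computed.

\begin{lemma}\label{lem:calib}
For every selection $F$ and every $\delta\in(0,1]$,
\[
\hit(F)\le(1+\delta)\mass(F)+\frac{C\sigma}{\delta^2},\qquad
\mass(F)\le(1+\delta)\hit(F)+\frac{C\sigma}{\delta^2}.
\]
\end{lemma}
\begin{proof}
By rescaling $\delta$, it suffices to prove the bounds with $1+C\delta$ in place of $1+\delta$, for $\delta$ below a small constant. We may assume $\beta\le\delta$, since otherwise $\sigma/\delta^2\ge1/3$ and the bounds are trivial.

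Draw $t$ uniformly from $[1-\delta,1]$. Keep each common user whose records lie in $\good$ independently with probability $t$. Delete the rows of all other common users, and let $I$ be the number kept. Given $t$ and the positions and contents of the deleted rows, the surviving tables are distributed as $\mathcal I_I$. Given $t$ alone, $I$ is binomial with parameters $m$ and $t(1-\beta)$. The identity $\int_0^1\binom mi z^i(1-z)^{m-i}dz=1/(m+1)$ gives
\begin{equation}\label{eq:spread}
\Pr(I=i)\le\frac{C}{\delta n}\qquad\text{for all }i.
\end{equation}
Let $\mathcal E$ be the event $I\ge(1-3\delta)m$. Given $t$, both the mean and the variance of $m-I$ are at most $2\delta m$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le2/(\delta m)\le4\sigma/\delta$.

With sums over surviving tuples, set
\[
H=\frac1m\E\Bigl[\ind_{\mathcal E}\sum_y\mu_I(y)F(y)\Bigr],\qquad
V=\frac1m\E\Bigl[\ind_{\mathcal E}\sum_y\nu_I(y)F(y)\Bigr].
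\]
The triangle inequality in $L^2$, Lemma~\ref{lem:entropy} and \eqref{eq:spread} give
$(\sqrt H-\sqrt V)^2\le\sum_{i\ge1}\Pr(I=i)h_i\le C\sigma/\delta$. Hence
\begin{equation}\label{eq:HV}
H\le(1+\delta)V+C\sigma/\delta^2,\qquad V\le(1+\delta)H+C\sigma/\delta^2 .
\end{equation}
It remains to compare $H$ with $\hit(F)$ and $V$ with $\mass(F)$.

Apart from its own randomness, $F$ is determined by the deleted rows and the surviving tables. In the definition of $H$ we may therefore replace $\mu_I(y)$ by the indicator that $y$ is genuine. It follows that
\begin{equation}\label{eq:H}
(1-\delta)\hit(F)-\beta-\Pr(\mathcal E^c)\le H\le\hit(F).
\end{equation}

On $\mathcal E$, the ratio of $\nu_I/m$ to $g/n$ is zero outside $\good$. Inside $\good$ it equals
\[
\frac Im\cdot\frac1{1-\beta}\cdot\frac{Q_n}{Q_{n_I}}\in[1-C\delta,\,1+C\delta].
\]
Thus $V\le(1+C\delta)\mass(F)$. For the reverse bound we discard three contributions to $\mass(F)$.
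\begin{enumerate}
\item Tuples whose records lie outside $\good$ contribute at most $\beta$, by \eqref{eq:count}.
\item Consider tuples that use a row of a common user whose records lie outside $\good$. Fix the owner partition $\pi$ and the block $B_0$ of that user. These tuples contribute at most
\[
\frac1n\sum_xg(x)P(\good^c\mid x_{B_0})\prod_{B\in\pi}nP_B(x_B)
\le\sum_xP(x)P(\good^c\mid x_{B_0})=\beta .
\]
The total over $\pi$ and $B_0$ is at most $C\beta$.
\item Surviving tuples on the event $\mathcal E^c$ contribute at most $(1-\beta)^{-k}\Pr(\mathcal E^c)$, by \eqref{eq:count} in $\mathcal I_I$.
\end{enumerate}
Given the original tables and their owners, a tuple not covered by the second case survives with probability at least $(1-\delta)^k$. Hence $V\ge(1-C\delta)\mass(F)-C\sigma/\delta$. The two bounds on $V$, together with \eqref{eq:HV} and \eqref{eq:H}, prove the lemma.
\end{proof}

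\begin{corollary}\label{cor:risk}
Let $R=\frac1n\E\|\G\|_{\infty,1}$. For every $\delta\in(0,1]$,
\[
\acc^*\le(1+\delta)R+\frac{C\sigma}{\delta^2},\qquad
R\le(1+\delta)\acc(\varphi_G)+\frac{C\sigma}{\delta^2}.
\]
\end{corollary}
\begin{proof}
For an attack $\varphi$, take $F(y)=\ind\{\varphi(y_2)=y_1\}$ in Lemma~\ref{lem:calib}. Then $\hit(F)=\acc(\varphi)$. Also $\mass(F)=\frac1n\E\sum_b\G[\varphi(b),b]\le R$, with equality for $\varphi_G$.
\end{proof}

\subsection{From additive to multiplicative bounds}
To obtain a ratio from Corollary~\ref{cor:risk}, we compare $\sigma$ with the accuracy of a second attack. Fix $2\le j\le k$ and a weight $f:\mathcal O^j\to[0,\infty)$. For each row $b$ of table~2, the \emph{sampling attack} $\varphi_f$ draws a tuple $y\in[n]^j$ with $y_2=b$, with probability proportional to $f(y)$, and answers $y_1$. If all these weights vanish, it answers arbitrarily.

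\begin{lemma}\label{lem:sample}
For a partition $\pi$ of $[j]$, let $B_\pi$ be the block containing $2$. Then $\acc(\varphi_f)\ge\E[f(X)/D_f(X)]$, where $0/0=0$ and
\[
D_f(x)=\sum_\pi\E\Bigl[f(X)\frac{\prod_{B\in\pi}L_B(X)}{L_{[j]}(X)}\Bigm|X_{B_\pi}=x_{B_\pi}\Bigr].
\]
\end{lemma}
\begin{proof}
Condition on the shuffles and on the records $x$ of one common user, whose row in table~2 is $b$. The tuples through $b$ with owner partition $\pi$ have expected total weight at most
\[
\sum_zf(x_{B_\pi},z)\prod_{B\in\pi,\ B\ne B_\pi}nP_B(z_B).
\]
This is the term of $D_f(x)$ indexed by $\pi$, because $\prod_{B\in\pi}L_B/L_{[j]}=\prod_{B\in\pi}(nP_B)/(nP_{[j]})$. By Jensen's inequality, the user's own tuple is drawn with probability at least $f(x)/D_f(x)$.
\end{proof}

Let $g_B=L_B/\sum_\pi\prod_{B'\in\pi}L_{B'}$, where $\pi$ ranges over the partitions of $B$. This is the score \eqref{eq:score} computed from the sites in $B$. The \emph{mixed attack} $\varphi_{\mathrm{mix}}$ runs $\varphi_G$ with probability $1/2$. Otherwise it picks $j$ uniformly from $\{2,\dots,k\}$ and runs the sampling attack with weight $g_{[j]}$.

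\begin{corollary}\label{cor:mix}
Let $A=\acc(\varphi_{\mathrm{mix}})$. If $\gamma>0$, then $\acc^*\le C\gamma^{1-k}A$. For every $\gamma\ge0$, we have $\acc^*\le CA\log(e/A)$ when $k=2$, and $\acc^*\le CA^{1/(k-1)}$ when $k\ge3$.
\end{corollary}
\begin{proof}
Put $\varepsilon=\sum_{|B|\ge2}\E\lambda_B(X)$. For $f=g_{[j]}$, each term of $D_f$ is at most $1$. Lemma~\ref{lem:sample} and the symmetry of $P$ then give $A\ge c\sum_{|B|\ge2}\E g_B(X)$.

If $x\in\good$, then $g_B(x)\ge c\lambda_B(x)$ for all $B$. If $x\notin\good$, an inclusion-minimal set $B$ with $L_B(x)>1$ has $g_B(x)\ge c$. Hence $\varepsilon\le CA$. Also $\E[1/(nL_{[2]})]=1$, so $L_{[2]}\ge1/(2n)$ with probability at least $1/2$. This gives
\begin{equation}\label{eq:floor}
1/n\le4\,\E\lambda_{[2]}(X).
\end{equation}
By Jensen's inequality,
\[
\sigma\le4\varepsilon+2^k\int_\gamma^1\log(1+\varepsilon t^{1-k})\,dt .
\]
The integral is at most $\varepsilon\gamma^{1-k}$. It is also controlled by
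\begin{equation}\label{eq:int}
\int_0^1\log\Bigl(1+\frac zt\Bigr)dt\le z+z\log\Bigl(1+\frac1z\Bigr),\qquad
\int_0^\infty\log(1+zt^{1-j})\,dt=C_jz^{1/(j-1)}\quad(j\ge3).
\end{equation}
Corollary~\ref{cor:risk} with $\delta=1$ gives $\acc^*\le C(A+\sigma)$, and the three bounds follow.
\end{proof}

\section{Case Study: The Topics API}
We use the description of the API in~\cite{carey}. There are $N$ topics, $r$ weeks and a noise rate $p\in(0,1)$. In week $s$, a user has a set $S^s$ of five top topics. Given these sets, each site independently receives one topic per week. It receives topic $o$ with probability $\qi=(1-p)/5+p/N$ if $o\in S^s$, and with probability $\qo=p/N$ otherwise. The record $X_j$ is the sequence of $r$ topics seen by site $j$.

Users draw $(S^1,\dots,S^r)$ independently from a common \emph{prior}. Every prior yields a symmetric law $P$ with full support, so Section~\ref{sec:bounds} applies. We say that the prior has \emph{independent weeks} if $S^1,\dots,S^r$ are independent, possibly with different laws. This is the family of priors in Theorem~1 of~\cite{carey}. For such a prior each $P_B$ is a product of $r$ weekly factors. Given these factors, Algorithm~\ref{alg} takes $O(rn^k)$ arithmetic operations.

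\begin{algorithm}[h]
\caption{The coalition attack $\varphi_G$.}\label{alg}
\begin{algorithmic}
\STATE Set $\G$ to the $n\times n$ zero matrix.
\FOR{each tuple $y\in[n]^k$}
\STATE Add $nP(y)/Q_n(y)$ to $\G[y_1,y_2]$.
\ENDFOR
\STATE Assign to each row $b$ of table 2 a row in $\arg\max_a\G[a,b]$.
\end{algorithmic}
\end{algorithm}

\begin{example}[Two sites]
For $k=2$, the score of records $(w,o)$ increases with $P(o\mid w)$ when $o$ is fixed. By Bayes' rule, $\varphi_G$ is therefore exactly optimal for an attacker who sees table~1 and only one record of table~2. With independent weeks, it selects the record $w$ that minimizes
\[
-\sum_{s=1}^r\log\left(\qo+(\qi-\qo)\,
\frac{\qo\Pr(o^s\in S^s)+(\qi-\qo)\Pr(o^s,w^s\in S^s)}{\qo+(\qi-\qo)\Pr(w^s\in S^s)}\right).
\]
This is the asymmetric weighted Hamming attack of~\cite{carey}, with one small correction. When $w^s\ne o^s$, their weight conditions on $w^s$ being a top topic. The exact weight above conditions on $w^s$ being reported, which can also happen through noise.
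\end{example}

To state our theorem, let $T_j=\sum_{i=1}^jH(X_i)-H(X_1,\dots,X_j)$ be the total correlation of $j$ records, where $H$ is Shannon entropy. Put
\[
\tau=\frac{T_k}{(k-1)\log n}.
\]
For symmetric sites, the threshold of~\cite{wanghu} is $\tau=1$. As an illustration, take $N=350$, $p=0.05$ and independent uniform top sets. Then $T_2\approx0.59r$ and $T_3/2\approx0.84r$, so a third site moves the threshold substantially.

\begin{thm}[Optimality of the coalition attack]\label{thm:main}
Fix $k\ge2$, $N$ and $p$.
\begin{enumerate}
\item[(i)] There is $\eta_0>0$, and for every $\eta>0$ there are $c>0$ and $n_0$, with the following property. Let $n\ge n_0$, and take any $r$ and any prior with independent weeks such that $T_2\ge\eta\log n$ and $|\tau-1|\ge\eta$. Suppose that at least one of the conditions
\[
\text{(a) }k=2,\qquad\text{(b) }\gamma\ge n^{-c},\qquad\text{(c) }\tau\ge1-\eta_0
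\]
holds. Then
\[
\acc^*\le(1+n^{-c})\acc(\varphi_G).
\]
If also $\tau<1$, both accuracies are within a factor $1+n^{-c}$ of $\frac1n\E\|\G\|_{\infty,1}$.
\item[(ii)] For every $n$, every $r$, every $\gamma>0$ and every prior, with arbitrary dependence between weeks,
\[
\acc^*\le C\gamma^{1-k}\acc(\varphi_{\mathrm{mix}}),
\]
where $C$ depends only on $k$.
\end{enumerate}
\end{thm}

The proof is in the Appendix. The idea behind part (i) is that $\sigma$ behaves like the accuracy of an attack that samples a candidate in proportion to its score. With independent weeks, scores spread over many orders of magnitude, and selecting the top candidates is polynomially better than sampling. The error term in Corollary~\ref{cor:risk} is then negligible compared with the risk itself.

\section{Discussion and limitations}
Under the hypotheses of Theorem~\ref{thm:main}, simulating one explicit attack measures the risk from every attack by the same coalition.

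\paragraph{Theoretical limitations}
Part (i) excludes a window around $\tau=1$ and priors with $T_2=o(\log n)$. For $k\ge3$, $\gamma=0$ and $\tau<1-\eta_0$, we prove only the bounds of Corollaries~\ref{cor:risk} and~\ref{cor:mix}. We do not know whether $\varphi_G$ is asymptotically optimal there.

\paragraph{Limitations of the Topics API study}
We assume that users are independent and that the attacker knows the prior. Each person visits either all sites or just one. We have not optimized the constants, and part (i) gives no numerical guarantee for a particular deployment. As in~\cite{carey}, the upper bounds assume that the attacker has no information beyond the outputs of the API.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
Part (ii) is the first claim of Corollary~\ref{cor:mix}. For part (i), assume independent weeks and write $\ell=\log n$. Constants may now depend on $k$, $N$ and $p$, and $\asymp$ denotes equality up to such constants.

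By symmetry, the increments $T_j-T_{j-1}=I(X_j;X_1,\dots,X_{j-1})$ are nondecreasing in $j$. Since $T_1=0$,
\begin{equation}\label{eq:mono}
T_2\le\frac{T_j}{j-1}\le\tau\ell\qquad(2\le j\le k).
\end{equation}
For $2\le j\le k$ and $\theta\in[0,1]$, define
\[
\psi_j(\theta)=\log\E L_{[j]}^\theta,\qquad
P^\theta=e^{-\psi_j(\theta)}L_{[j]}^\theta P_{[j]},\qquad
\xi(x)=\log\frac{P^\theta(x\mid x_2)}{P_{[j]}(x\mid x_2)} .
\]
We write $\E_\theta$ and $\var_\theta$ for moments under the law $P^\theta$. Under this law, $\log L_{[j]}$ has mean $\psi_j'(\theta)$ and variance $\psi_j''(\theta)$. Note that $\psi_j(0)=0$ and $\psi_j'(0)=T_j-(j-1)\ell$.

\begin{lemma}\label{lem:var}
For $\theta\in[0,1]$, we have $\psi_j''(\theta)\asymp T_j$, $\E_\theta\xi\ge c\theta^2T_j$ and $\var_\theta\xi\le CT_j$.
\end{lemma}
\begin{proof}
Write $\log(P_{[j]}/\prod_{i\le j}P_i)=\sum_s\iota_s$, with one independent term for each week. Both weekly probabilities in $\iota_s$ lie in $[\qo^k,1]$, so $|\iota_s|\le C$. Let $O$ be the topic seen by site~2 in week $s$. Full support gives $\E[e^{-\iota_s}\mid O]=1$. Therefore
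\[
\E[\iota_s\mid O]=\E[e^{-\iota_s}-1+\iota_s\mid O]
\asymp\E[\iota_s^2\mid O]
\asymp\var(e^{-\iota_s}\mid O)
\asymp\var(\iota_s\mid O).
\]
The last step uses that $z\mapsto e^{-z}$ is bi-Lipschitz on bounded intervals. Thus $\E\iota_s$, $\E\iota_s^2$ and $\E\var(\iota_s\mid O)$ are comparable, and $\var\iota_s$ lies between the last two.

Under $P^\theta$ the weeks remain independent. Their laws and conditional laws change by bounded factors, and so do the variances and second moments. Since $\sum_s\E\iota_s=T_j$, we get $\psi_j''\asymp T_j$.

Finally, $\xi$ is the sum of the independent terms $\xi_s=\theta\iota_s-\log\E[e^{\theta\iota_s}\mid O]$. They satisfy
\[
\E_\theta[\xi_s\mid O]=\int_0^\theta v\,\var_v(\iota_s\mid O)\,dv\ge c\theta^2\var(\iota_s\mid O),
\qquad
|\xi_s|\le|\iota_s|+C\,\E\bigl[|\iota_s|\bigm|O\bigr].
\]
So $\E_\theta\xi_s\ge c\theta^2\E\iota_s$ and $\E_\theta\xi_s^2\le C\E\iota_s$. Summing over $s$ completes the proof.
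\end{proof}

Let $\theta_j$ minimize $\psi_j$ on $[0,1]$, and put $\rho_j=e^{\psi_j(\theta_j)}\le1$. Since $\min(1,L)\le L^\theta$ for $\theta\in[0,1]$, we have $\E\lambda_B\le\rho_{|B|}$ whenever $|B|\ge2$. We next show that the risk is polynomially larger than these quantities.

\begin{lemma}\label{lem:gap}
Suppose that $T_2\ge\eta\ell$ and $\tau\le1-\eta$. Then $\rho_j\le n^{-c_j}\acc^*$ for $2\le j\le k$ and all large $n$. The constants $c_j>0$ and the required size of $n$ depend only on $k,N,p,\eta$.
\end{lemma}
\begin{proof}
In this proof constants may also depend on $\eta$. We use induction on $j$, assuming the claim for all indices from $2$ to $j-1$.

By \eqref{eq:mono} and Lemma~\ref{lem:var}, $\psi_j''\asymp\ell$ and $-k\ell\le\psi_j'(0)\le-\eta\ell$. So $\theta_j\ge\theta_*$ for a constant $\theta_*>0$. Moreover $\psi_j'(\theta_j)\le0$, with equality unless $\theta_j=1$. Set $\theta=\theta_j-\zeta$ and $z=-\psi_j'(\theta)$, where the constant $\zeta\in(0,\theta_*/2]$ is chosen below. With constants independent of $\zeta$,
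\begin{equation}\label{eq:z}
\theta z\ge c\zeta\ell,\qquad(1-\theta)z\le C\zeta\ell .
\end{equation}
The first bound follows from $\psi_j''\ge c\ell$. For the second, either $\psi_j'(\theta_j)=0$ and then $z\le C\zeta\ell$, or $1-\theta=\zeta$ and $z\le k\ell$.

By Lemma~\ref{lem:var}, $\E_\theta\xi\ge2\kappa\ell$ for a constant $\kappa>0$ independent of $\zeta$. Decrease $\kappa$ so that $\kappa\le c_i$ for $2\le i<j$. By Chebyshev's inequality, the set
\[
\mathcal A_0=\bigl\{x:\ \xi(x)\ge\kappa\ell,\ \ |\log L_{[j]}(x)+z|\le\ell^{2/3}\bigr\}
\]
has $P^\theta(\mathcal A_0)\ge1/2$ for large $n$. Changing measure back to $P$ and using $e^{\psi_j(\theta)}\ge\rho_j$, we obtain
\begin{equation}\label{eq:A0}
P(\mathcal A_0)\ge\tfrac12\rho_je^{\theta z-\ell^{2/3}},\qquad
P(\mathcal A_0\mid x_2)\le n^{-\kappa}\quad\text{for all }x_2 .
\end{equation}

Let $\mathcal A$ be the subset of $\mathcal A_0$ on which $L_B\le n^{-\kappa}$ for all $B\subset[j]$ with $2\le|B|<j$. Markov's inequality and the induction hypothesis give
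\[
P(\mathcal A_0\setminus\mathcal A)\le n^\kappa\sum_{B\subset[j],\ 2\le|B|<j}\E\lambda_B\le2^k\acc^* .
\]
Now apply Lemma~\ref{lem:sample} with $f=\ind_{\mathcal A}$. The one-block partition contributes at most $1$ to $D_f$. Every other partition contributes at most $n^{-\kappa}e^{z+\ell^{2/3}}$. For the partition into singletons this follows from \eqref{eq:A0}, and for the rest it follows from the definition of $\mathcal A$. Hence $P(\mathcal A)\le(1+Cn^{-\kappa}e^{z+\ell^{2/3}})\acc^*$. Adding the two bounds and using \eqref{eq:A0},
\[
\rho_j\le Ce^{2\ell^{2/3}}\bigl(e^{-\theta z}+n^{-\kappa}e^{(1-\theta)z}\bigr)\acc^* .
\]
Choose $\zeta$ so that $C\zeta\le\kappa/2$ in \eqref{eq:z}. Both terms in parentheses are then polynomially small, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Below the threshold.} Let $\tau\le1-\eta$. We claim that $\sigma\le n^{-c'}\acc^*$ for large $n$, with $c'=c'(k,N,p,\eta)>0$. Given the claim, Corollary~\ref{cor:risk} with $\delta=n^{-c'/3}$ yields
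\[
\acc^*\le(1+\delta)R+C\delta\acc^*,\qquad
R\le(1+\delta)\acc(\varphi_G)+C\delta\acc^* .
\]
Since $\acc(\varphi_G)\le\acc^*$, the three quantities agree up to a factor $1+C\delta$, as required.

To prove the claim, we bound the terms of \eqref{eq:sigma}. By \eqref{eq:floor}, $1/n\le4\rho_2$. By Jensen's inequality and \eqref{eq:int}, each term with $|B|=2$ is then at most $C\rho_2\ell$. Lemma~\ref{lem:gap} settles case (a).

In case (b), a term with $|B|=j$ is at most $\gamma^{1-k}\rho_j\le n^{ck-c_j}\acc^*$. This suffices if $c\le\min_jc_j/(2k)$.

In case (c), consider a term with $|B|=j\ge3$ and put $v=1/(j-1)$. By \eqref{eq:int}, the term is at most $C\E\lambda_B^v\le Ce^{\psi_j(\theta)}$ for every $\theta\in[0,v]$. If $\theta_j\le v$, this is at most $C\rho_j$ and Lemma~\ref{lem:gap} applies. Otherwise $\psi_j'(v)\le0$. Taylor expansions at $v$ and at $0$, with Lemma~\ref{lem:var}, then give
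\[
\psi_j(v)\le-cT_j\qquad\text{and}\qquad\psi_j(v)\le-\ell+CT_j .
\]
Together these imply $\psi_j(v)\le-c_0\ell$, where $c_0>0$ depends only on $k,N,p$. Set $\eta_0=c_0/(2k)$. Lemma~\ref{lem:gap} and the convexity of $\psi_k$ give
\[
\acc^*\ge\rho_k\ge e^{\psi_k'(0)}=n^{-(k-1)(1-\tau)}\ge n^{-c_0/2}.
\]
So the term is at most $Cn^{-c_0}\le Cn^{-c_0/2}\acc^*$. This proves the claim.

\emph{Above the threshold.} Let $\tau\ge1+\eta$. Suppose that $\varphi_G$ fails on a common user. Then either the user's own tuple has score at most $1/2$, or the other tuples through the user's row in table~2 have total score at least $1/2$. As in \eqref{eq:count}, the expected total score of all non-genuine tuples is at most
\[
\sum_xg(x)\bigl(Q_n(x)-nP(x)\bigr)=n\,\E[1-g(X)].
\]
By Markov's inequality and $m\ge n/2$,
\[
1-\acc(\varphi_G)\le6\,\E[1-g(X)]\le6\sum_{|\pi|\ge2}\E\min(1,e^{-Y_\pi}),
\qquad Y_\pi=\log\frac{L_{[k]}(X)}{\prod_{B\in\pi}L_B(X)} .
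\]
By \eqref{eq:mono},
\[
\E Y_\pi=T_k-\sum_{B\in\pi}T_{|B|}-(|\pi|-1)\ell\ge(|\pi|-1)(\tau-1)\ell\ge\frac{\eta}{1+\eta}\,\tau\ell .
\]
Up to an additive constant, $Y_\pi$ is a sum of independent bounded weekly terms. Its variance is at most $C\tau\ell$ by Lemma~\ref{lem:var}. Bernstein's inequality gives $\Pr(Y_\pi\le\E Y_\pi/2)\le n^{-c''}$ for some $c''=c''(k,N,p,\eta)>0$. Hence $1-\acc(\varphi_G)$ is polynomially small. Since $\acc^*\le1$, the theorem follows after decreasing $c$ if necessary.
\end{proof}

\end{document}
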